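# On the Rate of Convergence of Monte Carlo Likelihood Calculations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo likelihood approximates a whole likelihood surface by reweighting one sample. Geyer (1992) proved convergence under continuity, and a root-$n$ rate under conditions that include a central limit theorem for the Monte Carlo score. We find the best rates that follow from moments of the score alone. Let the densities be positive and continuously differentiable in a parameter ranging over a cube in $\mathbb R^d$, and let the score have bounded moments of order $s$, where $2\le s<d$. Then there is one importance distribution for which, with independent sampling or a stationary chain having a spectral gap, the log likelihood has error of order $n^{-\min(1/2,\,s/d)}$ at every parameter value. In the worst case over such families, no algorithm that examines $n$ sample points does better. In particular, bounded Fisher information guarantees an importance distribution with finite variance throughout the cube if and only if $d\le4$. For $d=3$ or $4$ it can happen that no mixture of distributions in the model has this property. A nondegenerate maximum likelihood estimate can be located with error of order $n^{-\min(1/2,\,(s-1)/d)}$, which is optimal when the simulation does not depend on the observed data. The global maximizer of the Monte Carlo likelihood, however, can converge arbitrarily slowly, even with independent sampling, bounded weights and a quadratic log likelihood.

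## 1 Monte Carlo Likelihood

### 1.1 Normalized Families with Score Moments

Let $\Theta=[0,1]^d$, and let $h_\theta$, $\theta\in\Theta$, be strictly positive integrable functions on a $\sigma$-finite measure space $(S,\mu)$. Write $c(\theta)=\int h_\theta\,d\mu$ and $f_\theta=h_\theta/c(\theta)$, and let $E_\theta$ be expectation under $f_\theta$. We assume that $c$ and all the maps $\theta\mapsto h_\theta(z)$ are continuously differentiable, and that $\nabla c(\theta)=\int\nabla h_\theta\,d\mu$. For $J\ge1$, the family belongs to the class $\mathcal M(s,J)$ if
$$E_\theta|\nabla\log h_\theta(X)|^s\le J^s,\qquad\theta\in\Theta.\tag{1}$$
Since $\nabla\log c(\theta)=E_\theta\nabla\log h_\theta(X)$, this implies
$$|\nabla\log c(\theta)|\le J,\qquad E_\theta|\nabla\log f_\theta(X)|^s\le(2J)^s.\tag{2}$$
The Fisher information is bounded exactly when the family belongs to $\mathcal M(2,J)$ for some $J$. Throughout the paper $2\le s<d$. Other cases can be brought under the upper bounds by lowering $s$ or adding dummy parameters.

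An *importance density* is a strictly positive probability density $q$ on $S$. Given an observation $x$ and simulations $X_1,\dots,X_n$ from $q$, the log likelihood and its Monte Carlo version (Geyer and Thompson, 1992) are
$$l(\theta)=\log\frac{h_\theta(x)}{c(\theta)},\qquad l_n(\theta)=\log\frac{h_\theta(x)}{c_n(\theta)},\qquad c_n(\theta)=\frac1n\sum_{i=1}^n\frac{h_\theta(X_i)}{q(X_i)}.$$
An unknown constant factor in $q$ would only shift $l_n$ by a constant. Let $W_\theta=f_\theta/q$ be the importance weight and $\overline W_\theta$ its average over the simulations. Then
$$l_n(\theta)-l(\theta)=-\log\overline W_\theta.\tag{3}$$

We write $\|\cdot\|_r$ for the norm of $L^r(q\,d\mu)$. The letters $C$ and $b$ denote positive constants that may change from line to line. They depend only on $d$ and $s$ unless otherwise stated.

### 1.2 Missing Data

When $z$ is missing and $y$ is observed (Thompson and Guo, 1991), take $h_\theta(z)$ to be the joint density of $(z,y)$. Then $l=\log c$ and $l_n=\log c_n$, and (3) holds with the opposite sign. Condition (1) bounds a conditional moment of the complete data score. No argument in Section 2 uses the sign in (3), so that section applies to missing data as it stands, with no Wald-type integrability condition.

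### 1.3 The Choice of Importance Density

Geyer (1992) points out that the importance density need not belong to the model. His convergence theorems (Theorems 1–6) give no rate. His Theorem 7 gives the rate $n^{-1/2}$, but its condition (d) assumes a central limit theorem for $\nabla l_n$ at the maximum likelihood estimate (MLE), and its condition (f) assumes a locally uniform bound on $\nabla^3l_n$. Later central limit theorems also impose moment conditions on the weights (Sung and Geyer, 2007; Buta and Doss, 2011; Miasojedow et al., 2016; Papaspiliopoulos et al., 2026, Proposition 5). For one target and one given importance density, sharp sample size bounds are known (Chatterjee and Diaconis, 2018; Block and Shetty, 2026).

These results leave open whether an ordinary regularity condition on the model ensures that some $q$ is good for the whole family. We answer this for the classes $\mathcal M(s,J)$. The optimal exponents are
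$$\gamma=\min\Big(\frac12,\frac sd\Big),\qquad\beta=\min\Big(\frac12,\frac{s-1}d\Big).$$
The first is for the likelihood surface. The second is for a nondegenerate MLE, when one simulation must serve for every observation. Section 2 attains these rates, and Section 3 shows that they cannot be improved.

## 2 Attainable Rates

### 2.1 Moments of the Importance Weights

The usual way to cover a parameter set is to sample a mixture of distributions in the model (Geyer, 1991). We tilt each component toward the points where its score is large.

**Theorem 1** *For every family in $\mathcal M(s,J)$ there is an integrable function $w\ge1$ on $\Theta$ such that the importance density*
$$q(z)\propto\int_\Theta f_\theta(z)\big(1+|\nabla\log f_\theta(z)|^s\big)\,w(\theta)\,d\theta\tag{4}$$
*satisfies, at every $\theta\in\Theta$,*
$$\|W_\theta\|_{1/(1-\alpha)}\le CJ^{d\alpha},\qquad0<\alpha\le s/d,\tag{5a}$$
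$$\|\nabla W_\theta\|_{1/(1-\alpha)}\le CJ^{1+d\alpha},\qquad0<\alpha\le(s-1)/d.\tag{5b}$$

PROOF. Put $p=d/(d-s)$. Proposition 1 in the appendix supplies a set
$$\mathcal W=\{w\ge1:\|w\|_{L^r(\Theta)}\le C\},\qquad1<r<\infty,$$
with the following property. For each finitely supported probability measure $\lambda$ on $\Theta$, some $w\in\mathcal W$ satisfies
$$\Big(\int|u|^{sp}\,d\lambda\Big)^{1/p}\le C\int_\Theta\big(|u|^s+|\nabla u|^s\big)\,w\,d\theta\qquad\text{for all }u\in C^1(\Theta).\tag{6}$$

Let $H_w(z)$ be the integral in (4). For $w\in\mathcal W$ we have $H_w\ge H_1>0$, and $\int H_w\,d\mu\le CJ^s$ by (2). Applying (6) to $u(\theta)=f_\theta(z)^{1/s}$ gives $\int f_\theta(z)^p\,d\lambda(\theta)\le CH_w(z)^p$, with the same $w$ for all $z$. Consequently
$$\iint f_\theta^p\,H_w^{1-p}\,d\mu\,d\lambda(\theta)\le C\int H_w\,d\mu\le C_1J^s,\tag{7}$$
where $C_1$ depends only on $d$ and $s$.

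Next we remove the dependence of $w$ on $\lambda$. The set $\mathcal W$ is convex, and it is compact and metrizable in the weak topology of $L^r(\Theta)$. For finite $N$ define
$$F_{\theta,N}(w)=\int\min(f_\theta,NH_1)^p\,H_w^{1-p}\,d\mu.$$
This function is convex in $w$. It is finite and weakly continuous by dominated convergence, because $w\mapsto H_w(z)$ is a continuous linear functional for each $z$ and the integrand is at most $N^pH_1$.

Given $\theta_1,\dots,\theta_k$, apply the minimax theorem (Sion, 1958) to $\sum_i\lambda_iF_{\theta_i,N}(w)$ on the product of $\mathcal W$ and the simplex. By (7), there is one $w$ with $\max_iF_{\theta_i,N}(w)\le C_1J^s$. Since $F_{\theta,N}$ increases with $N$, the closed sets $\{F_{\theta,N}\le C_1J^s\}$ have the finite intersection property. Choose $w$ in all of them and put $q=H_w/\int H_w\,d\mu$. Monotone convergence gives, for every $\theta$,
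$$\|W_\theta\|_p^p=\Big(\int H_w\,d\mu\Big)^{p-1}\int f_\theta^p\,H_w^{1-p}\,d\mu\le CJ^{sp}.$$
This is (5a) for $\alpha=s/d$. Interpolation with $\|W_\theta\|_1=1$ gives the rest of (5a).

For (5b), put $k=1+d\alpha\le s$ and write
$$|\nabla W_\theta|=W_\theta^{1-1/k}\cdot W_\theta^{1/k}|\nabla\log f_\theta|.$$
Because $1-\alpha=(1-1/k)(1-k/d)+1/k$, Hölder's inequality, (5a) and (2) yield
$$\|\nabla W_\theta\|_{1/(1-\alpha)}\le\|W_\theta\|_{1/(1-k/d)}^{1-1/k}\big(E_\theta|\nabla\log f_\theta|^k\big)^{1/k}\le CJ^k.\qquad\square$$

REMARK. When $\lambda$ is replaced by Lebesgue measure, (6) with $w=1$ is the ordinary Sobolev inequality. So the explicit choice $w=1$ already gives $\int_\Theta\|W_\theta\|_p^p\,d\theta\le CJ^{sp}$. The weight $w$ serves to obtain the endpoint moment at every $\theta$. For $s=2$ and $d=4$, that moment is the second.

Theorem 1 bounds the Rényi radius of order $p$ of the family (Sibson, 1969; Nakiboğlu, 2019). Applying Sobolev inequalities to the root of a density is a known way to compare the Rényi entropy and Fisher information of one distribution (see, for example, Barletta and Dytso, 2026, Proposition 4). Here the inequality is applied in the parameter, separately for each sample point. Obtaining a change of density by a minimax argument goes back to Maurey (1974). Hinrichs (2010) used a change of density theorem for importance sampling in Hilbert spaces of integrands.

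### 2.2 The Likelihood and the Score

For the rest of Section 2, the family is in $\mathcal M(s,J)$ and $q$ satisfies (5). The simulations form a stationary Markov chain with invariant density $q$, whose transition operator has norm at most $\varrho<1$ on the mean zero functions in $L^2$. This includes independent sampling and reversible geometrically ergodic chains (Roberts and Rosenthal, 1997). Constants may also depend on $\varrho$.

**Theorem 2** *For every $\theta$ and $n$,*
$$E\min\{1,|l_n(\theta)-l(\theta)|\}\le C(J^d/n)^\gamma.\tag{8}$$
*If $s\ge d/2$, the finite-dimensional distributions of $\sqrt n(l_n-l)$ converge to centered normal laws. If $s\ge d/2+1$, so do those of $\sqrt n(\nabla l_n-\nabla l)$.*

PROOF. For $v>0$ we have $\min(1,|\log v|)\le2|v-1|$. Thus (8) follows from (3), (5a) and Proposition 2 in the appendix, with $r=1/(1-\gamma)$.

Under the respective conditions on $s$, we may take $\alpha=1/2$ in (5a) and (5b). The functions $W_\theta-1$ and $\nabla W_\theta$ have mean zero, so Proposition 2 gives central limit theorems for their averages. The assertions follow from (3), its gradient $-\nabla\overline W_\theta/\overline W_\theta$, and Slutsky's theorem. □

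So when $s\ge d/2+1$, a single importance density makes Geyer's condition (d) true for every observation with an interior MLE.

### 2.3 Profile Likelihoods and Level Sets

A uniform bound follows by the familiar device of taking the median of independent runs (Nemirovsky and Yudin, 1983).

**Theorem 3** *If $n\ge2$ and $J^d\log n\le bn$, there is an approximation $\tilde l_n$, using at most $n$ simulations from $q$, such that with probability at least $1-1/n$*
$$\sup_{\theta\in\Theta}|\tilde l_n(\theta)-l(\theta)|\le C\Big(\frac{J^d\log n}n\Big)^\gamma.\tag{9}$$

PROOF. Make $N=\lceil8(d+1)\log(n+1)\rceil$ independent runs of length $\lfloor n/N\rfloor$. At each point of $\Theta\cap n^{-1}\mathbb Z^d$, estimate $\log c$ by the median of the $N$ estimates.

By (8) and Markov's inequality, each run has error exceeding $C(J^d\log n/n)^\gamma$ with probability at most $1/4$. Here $b$ is chosen so that this threshold is less than one and $N\le n$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-N/8}\le(n+1)^{-d-1}$. There are $(n+1)^d$ grid points.

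Off the grid, use the estimate of $\log c$ at a nearest grid point. By (2) this adds at most $J\sqrt d/n$, which is absorbed in (9) because $d\gamma\ge1$. □

Let $\rho$ be the right side of (9). On the event in the theorem, every profile log likelihood has error at most $\rho$. The support region of $\tilde l_n$ at distance $v$ below its supremum lies between the exact regions at distances $v-2\rho$ and $v+2\rho$.

### 2.4 The MLE Calculation

Call the MLE $\hat\theta$ *nondegenerate* if there are constants $0<\kappa\le K$ with
$$\kappa|\theta-\hat\theta|^2\le l(\hat\theta)-l(\theta)\le K|\theta-\hat\theta|^2,\qquad\theta\in\Theta.\tag{10}$$
This holds when $\hat\theta$ is unique and interior and $l$ has a continuous nonsingular Hessian near it.

Section 3.3 shows that maximizing $l_n$ globally gives no rate. We use a search on successively finer grids, in the manner of Hooke and Jeeves (1961). Fix $R\ge\sqrt{2Kd/\kappa}$ and let $G_k=\Theta\cap2^{-k}\mathbb Z^d$. Start at $\theta^{(0)}=0$. Let $\theta^{(k)}$ maximize $l_n$ over the points of $G_k$ within distance $3R2^{-k}$ of $\theta^{(k-1)}$, with a fixed rule for ties. The sequence is Cauchy, and we call its limit $\tilde\theta_n$.

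**Theorem 4** *If (10) holds, then for all $n$ and all $v>0$*
$$\Pr\big(|\tilde\theta_n-\hat\theta|>vn^{-\beta}\big)\le C/v,$$
*where $C$ depends only on $d,s,\varrho,J,\kappa,K$ and $R$.*

PROOF. Minkowski's inequality and (5b) give $\|W_\theta-W_{\hat\theta}\|_{1/(1-\beta)}\le C|\theta-\hat\theta|$. Let $D_k$ be the maximum of $|\overline W_\theta-\overline W_{\hat\theta}|$ over the points of $G_k$ within $5R2^{-k}$ of $\hat\theta$. The number of these points is bounded independently of $k$, so Proposition 2 gives
$$ED_k\le C2^{-k}n^{-\beta}.$$
Put $\epsilon=\min(1/4,Kd/8)$. Except with probability $C2^kn^{-\beta}$, we have $\overline W_{\hat\theta}\ge1/2$ and $D_j\le\epsilon4^{-j}$ for $1\le j\le k$.

On this event we show by induction that $|\theta^{(j)}-\hat\theta|\le R2^{-j}$ for $j\le k$. The case $j=0$ holds because $R\ge\sqrt d$. Suppose it holds for $j-1$. Then all candidates at step $j$ lie within $5R2^{-j}$ of $\hat\theta$, and one of them lies within $\sqrt d\,2^{-j}$. Every candidate satisfies $\overline W_\theta\ge1/4$, and hence
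$$|\log\overline W_\theta-\log\overline W_{\hat\theta}|\le4\epsilon4^{-j}.$$
By (3) and (10),
$$\kappa|\theta^{(j)}-\hat\theta|^2\le l(\hat\theta)-l(\theta^{(j)})\le(Kd+8\epsilon)4^{-j}\le\kappa R^24^{-j},$$
which completes the induction.

The steps after the $k$th have total length at most $3R2^{-k}$. Thus $\Pr(|\tilde\theta_n-\hat\theta|>4R2^{-k})\le C2^kn^{-\beta}$ for every $k\ge0$. Since the error never exceeds $\sqrt d$, the theorem follows. □

## 3 Lower Bounds

### 3.1 Arbitrary Algorithms

An *algorithm of size $n$* is told the measure space and the numbers $d,s,J$. It chooses points $z_1,\dots,z_n$ one at a time, possibly at random. After each choice it is shown the entire function $\theta\mapsto h_\theta(z_i)$, and it may do any amount of computation. Adaptive importance sampling, quadrature and smoothing in $\theta$ are all allowed.

**Theorem 5** *There is a constant $b>0$ such that the following hold for every algorithm of size $n\ge2$.*

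(a) *If $n\ge J^d$, there are a family in $\mathcal M(s,J)$, an observation, and a $\theta$ for which the estimate of $l(\theta)-l(0)$ has error at least $b(J^d/n)^\gamma$ with probability at least $1/5$.*

(b) *If $n\ge J^d\log n$, there are a family in $\mathcal M(s,J)$ and an observation for which the supremum of this error over $\theta$ is at least $b(J^d\log n/n)^{s/d}$ with probability at least $1/5$.*

(c) *If the points $z_i$ are chosen before the observation is revealed, there are a family in $\mathcal M(s,1)$ and an observation for which the estimate of $\hat\theta$ has error at least $bn^{-\beta}$ with probability at least $1/5$. Here (10) holds with $\kappa$ and $K$ depending only on $d$ and $s$.*

PROOF. We use a hypercube of alternatives, following Assouad (1983). Fix a smooth function $g$ with values in $[0,1]$, compactly supported in the open unit cube and equal to one at its center. Put $B=g^s$, which is twice continuously differentiable. For an integer $m\ge J$, divide $\Theta$ into $M=m^d$ equal cubes with lower corners $\xi_j$. Put
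$$B_j(\theta)=B\big(m(\theta-\xi_j)\big),\qquad A=a^3(J/m)^s,$$
where $a\le1$ is a small constant depending only on $d$ and $s$.

The sample space consists of $\mathbb R^d$ with Lebesgue measure, together with atoms $(j,i)$, $j\le M$, $i\le T$, each of mass $1/T$. For an array of bits $\omega_{ji}$ define
$$h_\theta(y)=\varphi(y-a\theta)\quad(y\in\mathbb R^d),\qquad h_\theta(j,i)=\frac1M+A\omega_{ji}B_j(\theta),$$
where $\varphi$ is the standard normal density. If $\bar\omega_j$ is the mean of row $j$, then
$$c(\theta)=2+A\sum_j\bar\omega_jB_j(\theta)\in[2,3].$$
The normal part contributes $Ca^s$ to $\int|\nabla h_\theta|^sh_\theta^{1-s}\,d\mu$. At most one row of atoms contributes, and it gives at most $A(sm)^s\sup|\nabla g|^s=Ca^3J^s$. So all these families are in $\mathcal M(s,J)$ when $a$ is small.

Put $\epsilon=\frac18\min(1,\sqrt{M/n})$. Draw independent fair signs $\tau_j$, and then independent bits with $\Pr(\omega_{ji}=1)=1/2+\epsilon\tau_j$. Take $T$ so large that, with probability at least $19/20$,
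$$\tau_j(\bar\omega_j-1/2)\ge\epsilon/2\quad\text{for all }j.\tag{11}$$

Each point examined reveals at most one bit. Let $N_j$ be the number of distinct bits read in row $j$. Since $\sum_jN_j\le n$, some $j$ has $E(N_j\mid\tau_j=1)\le2n/M$. The Kullback–Leibler divergence between the two laws of one bit is at most $16\epsilon^2$. By the chain rule, the divergence between the laws of the algorithm's history given $\tau_j=1$ and given $\tau_j=-1$ is at most $32n\epsilon^2/M\le1/2$. By Pinsker's inequality, every guess of this $\tau_j$ is wrong with probability at least $1/4$.

Suppose that, under (11), the possible values of some quantity for $\tau_j=1$ are at distance at least $\Delta$ from those for $\tau_j=-1$. An estimate with error less than $\Delta/2$ then determines $\tau_j$. So the error is at least $\Delta/2$ with probability at least $1/4-1/20=1/5$. This holds on average over the arrays, and hence for one fixed array.

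For (a), let the observation be $0\in\mathbb R^d$ and let $\theta$ be the center of cube $j$. Estimating $l(\theta)-l(0)$ amounts to estimating $\log(1+A\bar\omega_j/2)$, so we may take $\Delta=A\epsilon/3$. The choice $m=\lceil J\rceil$ gives $\Delta\ge b(J^d/n)^{1/2}$. The choice $m=\lceil n^{1/d}\rceil$ gives $\Delta\ge b(J^d/n)^{s/d}$.

For (b), keep the same observation and take $m=\lceil(8n/\log n)^{1/d}\rceil$. Now draw the bits with $\epsilon=1/8$, again choosing $T$ to ensure (11) with probability $19/20$. Given the history, the signs are independent, and the posterior odds for either value of $\tau_j$ are at most $2^{N_j}$. At least $M/2$ rows have $N_j\le2n/M\le\frac14\log n$. In each of these rows, any guess is wrong with probability at least $n^{-1/4}/2$. All guesses are therefore right with probability at most
$$\exp(-Mn^{-1/4}/4)\le\exp(-2n^{3/4}/\log n)\le e^{-2}.$$
Under (11), a uniform error less than $A\epsilon/6$ would determine all the signs. Since $A\ge b(J^d\log n/n)^{s/d}$, this proves (b).

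For (c), put $J=1$ and return to the original $\epsilon$ and $j$. By assumption, the choice of $j$ does not depend on the observation. Fix $\eta$ with $\nabla B(\eta)\ne0$, put $\eta_j=\xi_j+\eta/m$, and let the observation be $a\eta_j\in\mathbb R^d$. Apart from a constant,
$$l(\theta)=-\tfrac12a^2|\theta-\eta_j|^2-\log c(\theta),$$
and this formula makes sense on all of $\mathbb R^d$. We have $|\nabla\log c|\le CAm$ and $|\nabla^2\log c|\le CAm^2\le Ca^3$. For small $a$, the eigenvalues of $-\nabla^2l$ lie in $[a^2/2,2a^2]$, and the maximizer satisfies $|\hat\theta-\eta_j|\le Ca/m$. Decreasing $a$ if necessary, $\hat\theta$ is interior to cube $j$ and $|\nabla B_j(\hat\theta)|\ge bm$. In particular (10) holds.

Let primes refer to a second array with $|\bar\omega_j-\bar\omega_j'|\ge\epsilon$. Then
$$2a^2|\hat\theta-\hat\theta'|\ge|\nabla l'(\hat\theta)|=|\nabla l'(\hat\theta)-\nabla l(\hat\theta)|=\frac{2A|\bar\omega_j-\bar\omega_j'|\,|\nabla B_j(\hat\theta)|}{c(\hat\theta)\,c'(\hat\theta)}.$$
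So we may take $\Delta=b\epsilon m^{1-s}$. The choices $m=1$ and $m=\lceil n^{1/d}\rceil$ give the orders $n^{-1/2}$ and $n^{-(s-1)/d}$. □

Thus (8) is sharp in both $n$ and $J$, and so is (9) when $d\ge2s$. The logarithm in (b) is the familiar price of reading many noisy bits without a mistake (Feige et al., 1994).

REMARK. These lower bounds remain true if the algorithm is given a good importance density for free. Let $q$ be the density of Theorem 1 for the array of all ones, with weights $W_\theta^*$. For any other array,
$$W_\theta\le CW_\theta^*,\qquad|\nabla W_\theta|\le C\big(|\nabla W_\theta^*|+JW_\theta^*\big).$$
So this one $q$, which carries no information about the array, satisfies (5) for all the alternatives after the constant is enlarged.

### 3.2 Failure of Asymptotic Normality

The families in Theorem 5 change with $n$. The thresholds in Theorems 1 and 2 are also sharp for a fixed random effects model. Let
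$$Y=U+Z',\qquad U=\theta+\sigma Z,$$
where $Z$ and $Z'$ are standard normal in $\mathbb R^d$, the scale $\sigma>0$ has a known law $G$, and the three are independent. We observe $Y=y$, and $(\sigma,U)$ is missing. With respect to the product of $G$ and Lebesgue measure,
$$h_\theta(\sigma,u)=\varphi(y-u)\,\sigma^{-d}\varphi\big((u-\theta)/\sigma\big).\tag{12}$$
The likelihood $c$ is smooth and positive, and $\nabla\log h_\theta=(u-\theta)/\sigma^2$. We assume $\int\sigma^{-s}\,dG<\infty$, which puts the family in $\mathcal M(s,J)$ for some $J$.

**Theorem 6** *For the family (12) and any $r>1$, the following hold.*

(a) *If $\int\sigma^{-d(1-1/r)}\,dG=\infty$, every importance density has $\|W_\theta\|_r=\infty$ for almost every $\theta$.*

(b) *If $\int\sigma^{-1-d(1-1/r)}\,dG=\infty$, every importance density has $\|\nabla W_\theta\|_r=\infty$ for almost every $\theta$.*

(c) *If $\int\sigma^{-d(r-1)}\,dG=\infty$, every mixture $q=\int_\Theta f_\eta\,d\lambda(\eta)$ has $\|W_\theta\|_r=\infty$ for almost every $\theta$.*

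PROOF. Constants here may depend on the family and on $r$. Put $F_\theta=f_\theta$ and $k=0$ in (a) and (c). Put $F_\theta=|\nabla f_\theta|$ and $k=1$ in (b). By (2) and (12), for all sufficiently small $\sigma$,
$$F_\theta(\sigma,u)\ge b\sigma^{-d-k}\qquad\text{when }\theta\in\Theta\text{ and }\sigma\le|u-\theta|\le2\sigma.$$

If the conclusion fails, the norms in question are bounded on a set $D\subset\Theta$ of positive volume $|D|$. Then $N=(\int_DF_\theta^r\,d\theta)^{1/r}$ satisfies
$$\int N^rq^{1-r}\,d\mu<\infty.\tag{13}$$
Let $a_\sigma(u)$ be the fraction of the shell $\{\theta\in\mathbb R^d:\sigma\le|u-\theta|\le2\sigma\}$ that lies in $D$. We have $\int a_\sigma(u)\,du=|D|$ and $a_\sigma^{1/r}\ge a_\sigma$. Therefore, for small $\sigma$,
$$\int N(\sigma,u)\,du\ge b|D|\,\sigma^{-k-d(1-1/r)}.\tag{14}$$
Hölder's inequality and (13) give $\int N\,d\mu<\infty$. Together with (14), this contradicts the hypothesis of (a) or (b).

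For a mixture, $\int q(\sigma,u)\,du\le C$ for each $\sigma$. Hölder's inequality in $u$ alone and (14) then give
$$\int N^rq^{1-r}\,du\ge b|D|^r\sigma^{-d(r-1)}.$$
Under the hypothesis of (c), this contradicts (13). □

The conclusions of (a) and (c) also hold for $W_\theta-W_\eta$ with $\eta$ fixed, as one sees by applying them to $(q+f_\eta)/2$. So passing to likelihood ratios does not help.

Let $G$ have density proportional to $\sigma^{s-1}/\log^2\sigma$ on $(0,1/2)$. Then $1/\sigma$ has a moment of order $s$ and none higher, so neither range of $\alpha$ in (5) can be extended. Centered sums of independent identically distributed variables are tight on the scale $\sqrt n$ only if the variance is finite. Hence neither $s\ge d/2$ nor $s\ge d/2+1$ in Theorem 2 can be weakened.

For a more familiar case, let $\sigma^2$ have a gamma distribution with shape $5/4$. Then $E\sigma^{-k}<\infty$ exactly when $k<5/2$, so the Fisher information is bounded in every dimension. If $d=3$ or $4$, the density (4) gives finite variance at every $\theta$, while every mixture gives infinite variance at almost every $\theta$. If $d\ge5$, every importance density gives infinite variance at almost every $\theta$.

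### 3.3 The Global Maximizer

For the normalized families considered here, Geyer's Theorems 1 and 4 show that global maximizers $\hat\theta_n$ of $l_n$ converge to the MLE when it is unique. Score moments of order less than $d$ add no rate to this conclusion.

**Theorem 7** *Let $\epsilon_n\to0$. There are a family in $\mathcal M(s,\sqrt d)$ and an observation with these properties.*

(a) *The functions $h_\theta(z)$ are infinitely differentiable in $\theta$ and uniformly bounded away from zero and infinity.*

(b) *$l(\theta)=-|\theta-\hat\theta|^2-\log3$, where $\hat\theta$ is the center of $\Theta$.*

(c) *Under independent sampling from any $q$ such that $\|W_{\hat\theta}\|_r<\infty$ for some $r>1$, every measurable choice of global maximizers satisfies*
$$\limsup_{n\to\infty}\Pr\big(|\hat\theta_n-\hat\theta|>\epsilon_n\big)=1.$$

Part (c) covers the density (4) and every density in the model, including $f_{\hat\theta}$.

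PROOF. For $k\ge1$, take a smooth function $\chi_k$ with values in $[0,1]$, compactly supported in the shell $2^{-k-1}<|\theta-\hat\theta|<2^{-k}$ and equal to one on a ball $U_k$. Choose $n_k\ge2^{k^2}$ with $\epsilon_{n_k}\le2^{-k-4}$. Let $g$ be a smooth function with $|g|\le1$ and integral zero, equal to one on the unit ball and supported in the ball of radius three.

For each $k$, we define numbers $\delta_j,\rho_j$ and periodic functions
$$g_{kj}(v)=\sum_{e\in\delta_j\mathbb Z^d}g\big((v-e)/\rho_j\big),\qquad j=1,\dots,n_k^4.$$
Let $\rho_0$ be the radius of $U_k$. Given $\rho_{j-1}$, let $\delta_j$ be the reciprocal of an integer, with $(\sqrt d+1)\delta_j\le\rho_{j-1}$. Then take $\rho_j<\delta_j/6$ so small that
$$\int_{[0,1]^d}\big(|\nabla g_{kj}|+|g_{kj}|\sup|\nabla\chi_k|\big)^s\,dv\le1.\tag{15}$$
This is possible because the integral is $O(\rho_j^{d-s})$ as $\rho_j\to0$, and $s<d$.

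Let $S_k$ consist of $n_k^4$ copies of the unit cube, each carrying uniform measure of total mass $2^{-k}n_k^{-4}$. At a point $\xi$ of copy $j$, put
$$h_\theta(\xi)=1-\tfrac12\chi_k(\theta)\,g_{kj}(\theta-\xi).$$
The sample space is the disjoint union of the $S_k$ and two atoms $x,x'$ of mass one, with
$$h_\theta(x)=e^{-|\theta-\hat\theta|^2},\qquad h_\theta(x')=2-h_\theta(x).$$
The observation is $x$. Each $g_{kj}$ has integral zero over a period, so $c=3$ and $\int\nabla h_\theta\,d\mu=0$. This gives (a) and (b). On the atoms $|\nabla\log h_\theta|\le\sqrt d$, and elsewhere $h_\theta\ge1/2$. With (15), this gives (1) with $J=\sqrt d$.

For any $\xi$, every ball of radius at least $\rho_{j-1}$ contains a ball of radius $\rho_j$ on which $g_{kj}(\theta-\xi)=1$. Suppose at most one point is chosen from each copy in $S_k$. Taking nested balls in increasing order of $j$, we find a $\theta^*\in U_k$ such that $h_{\theta^*}=1/2$ at all the chosen points.

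Now fix $q$ as in (c), where we may assume $r\le2$, and let $n=n_k$. By (a), $\|1/q\|_r<\infty$. For a measurable set $D$, put
$$V(D)=\frac1n\sum_{i=1}^n\frac{1_D(X_i)}{q(X_i)}.$$
Proposition 2 gives
$$\sup_DE|V(D)-\mu(D)|=O(n_k^{1/r-1})=o(2^{-k}).\tag{16}$$

Call a copy in $S_k$ *heavy* if its probability under $q$ exceeds $n^{-3}$, and *light* otherwise. The heavy copies have total $\mu$-measure at most $2^{-k}/n$. With probability at least $1-1/n$, no light copy contains two simulations. In that case choose $\theta^*$ as above for the simulations in the light copies. Applying (16) to the two atoms, to $\bigcup_iS_i$, and to the light and heavy parts of $S_k$, we obtain
$$c_n(\theta^*)\le3-2^{-k-1}+o_p(2^{-k}).$$
Since $|\theta^*-\hat\theta|^2\le4^{-k}$, it follows that
$$l_n(\theta^*)+\log3\ge2^{-k}/6+o_p(2^{-k}).$$

On the ball $|\theta-\hat\theta|\le2^{-k-4}$, only the $\chi_i$ with $i\ge k+4$ can be nonzero. The corresponding sets $S_i$ have total measure $2^{-k-3}$. So, uniformly on this ball, $c_n(\theta)\ge3-2^{-k-4}+o_p(2^{-k})$ and
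$$l_n(\theta)+\log3\le2^{-k}/48+o_p(2^{-k}).$$
With probability tending to one, this ball contains no global maximizer. □

This example satisfies conditions (a) through (e) of Geyer's Theorem 7. Condition (d) holds with zero variance, since $\nabla l_n(\hat\theta)=0$ for every sample. So his condition (f) cannot be replaced by bounded weights together with score moments of any order less than $d$. In the same example, with the density (4), the search of Section 2.4 converges at rate $n^{-\beta}$.

## 4 Discussion

A root-$n$ approximation at every parameter value from one sample is guaranteed by $d/2$ moments of the score. The same for the Monte Carlo score is guaranteed by $d/2+1$ moments. Within the range $2\le s<d$, both numbers are exact. Both are also smaller than the order $s>d$ that appears in classical arguments controlling a likelihood process uniformly (Ibragimov and Has'minskii, 1981). Below order $d$, the global maximizer can be misled by narrow peaks of $l_n$ even when the pointwise error has the root-$n$ rate.

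The freedom to sample outside the model is essential. In dimensions three and four it can make the difference between finite and infinite variance, even when all mixtures are allowed.

There are two limits to these conclusions. First, we have counted simulations and not the work of constructing $q$. The density (4) involves the normalizer and an integral over $\Theta$, and we have not shown that any particular Metropolis–Hastings algorithm for it has a spectral gap. Second, Theorem 5(c) concerns a simulation that serves all observations, as when one sample is reused throughout a parametric bootstrap. It does not cover further simulation concentrated near a pilot estimate for one data set. Parts (a) and (b), which concern the whole surface, hold for fully adaptive algorithms that know the data.

## A Appendix

### A.1 A Weighted Sobolev Inequality

Sobolev inequalities with a maximal function in the weight are known; the closest we know is Theorem 1.21 of Pérez and Rela (2019). We need a version in which the measure on the left is atomic and the weight on the right stays bounded in a reflexive space. The proof uses the Calderón–Zygmund stopping argument and the Hardy–Littlewood–Sobolev inequality (Stein, 1970, Chapters I and V). The latter says that convolution with $|\theta|^{1-d}$ is bounded from $L^s(\mathbb R^d)$ to $L^t(\mathbb R^d)$ when $1<s<d$ and $t=sd/(d-s)$.

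**Proposition 1** *There are $r\in(1,\infty)$ and $C$, depending only on $d$ and $s$, with the following property. For every finitely supported probability measure $\lambda$ on $\Theta$, there is a function $w\ge1$ with $\|w\|_{L^r(\Theta)}\le C$ for which (6) holds.*

PROOF. Let $t=sd/(d-s)$. Assign boundary points so that the dyadic cubes of each generation partition $\Theta$ and the partitions are nested. Write $\ell(Q)$ for the side of a cube $Q$ and $\langle g\rangle_Q$ for the Lebesgue average of $g$ over it. For $g\ge0$ define
$$Tg(\theta)=\sum_{Q\ni\theta}\ell(Q)\langle g\rangle_Q.$$
The kernel of $T$ is at most $C|\theta-\eta|^{1-d}$, so
$$\|Tg\|_{L^t(\Theta)}\le C\|g\|_{L^s(\Theta)}.\tag{17}$$

Now take $g=|\nabla u|$. By the $L^1$ Poincaré inequality, the averages of $u$ over $Q$ and over a child of $Q$ differ by at most $C\ell(Q)\langle g\rangle_Q$. Since $u$ is continuous, telescoping gives, at every $\theta$,
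$$|u(\theta)|\le\langle|u|\rangle_\Theta+C\,Tg(\theta).\tag{18}$$

Let $m(Q)$ be the largest value of $\lambda(Q')/|Q'|$ over the dyadic cubes $Q'\supseteq Q$. Thus $m(Q)\ge m(\Theta)=1$. For $j\ge0$, let $\Omega_j$ be the union of the cubes with $m(Q)\ge2^j$. The maximal such cubes are disjoint and have $\lambda(Q)\ge2^j|Q|$, so $|\Omega_j|\le2^{-j}$. Let $T_j$ be the part of the sum defining $T$ taken over the cubes with $2^j\le m(Q)<2^{j+1}$. Then $T=\sum_jT_j$ and $T_jg\le T(g1_{\Omega_j})$.

We claim that
$$\int(T_jg)^t\,d\lambda\le2^{j+1+d}\int_\Theta(T_jg)^t\,d\theta.\tag{19}$$
By monotone convergence we may truncate the sum at generation $k\ge1$. Partition $\Theta$ into the maximal cubes $Q$ that either have $m(Q)\ge2^{j+1}$ or belong to generation $k$. The truncated sum is constant on each such $Q$, because none of its cubes lies strictly inside $Q$. The parent of $Q$ has $m<2^{j+1}$, so $\lambda(Q)\le2^{j+1+d}|Q|$. This proves (19).

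Choose $a$ with $s/t<a<1$ and $r$ with $1<r<1/a$, and put
$$w=\sum_{j\ge0}2^{aj}1_{\Omega_j}.$$
Then $w\ge1$ and $\|w\|_{L^r(\Theta)}\le\sum_j2^{j(a-1/r)}\le C$. By (17) and (19),
$$\|Tg\|_{L^t(\lambda)}\le C\sum_j2^{j/t}\|g1_{\Omega_j}\|_{L^s(\Theta)}\le C\sum_j2^{j(1/t-a/s)}\Big(\int_\Theta g^sw\,d\theta\Big)^{1/s}.$$
The series converges. Since $\langle|u|\rangle_\Theta\le(\int_\Theta|u|^sw\,d\theta)^{1/s}$, inequality (6) follows from (18). □

### A.2 Markov Chain Averages

The following is standard. The decomposition in its proof is that of Gordin and Lifšic (1978).

**Proposition 2** *For a chain as in Section 2.2, $1<r\le2$, and a mean zero function $F\in L^r$,*
$$\Big(E\Big|\frac1n\sum_{i=1}^nF(X_i)\Big|^r\Big)^{1/r}\le Cn^{1/r-1}\|F\|_r,$$
*where $C$ depends only on $r$ and $\varrho$. If $r=2$, then $n^{-1/2}\sum_iF(X_i)$ has a centered normal limit.*

PROOF. Let $P$ be the transition operator, and let $\Pi$ be integration against $q$. The operator $P^k-\Pi$ has norm at most $2$ on $L^1$ and at most $\varrho^k$ on $L^2$. By Riesz–Thorin interpolation, $G=\sum_{k\ge0}P^kF$ satisfies $\|G\|_r\le C\|F\|_r$. Since $F=G-PG$,
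$$\sum_{i=1}^nF(X_i)=G(X_1)-G(X_{n+1})+\sum_{i=1}^nD_i,\qquad D_i=G(X_{i+1})-PG(X_i).$$
The $D_i$ are stationary ergodic martingale differences. The bound follows from the inequality $E|\sum D_i|^r\le2\sum E|D_i|^r$ of von Bahr and Esseen (1965). The normal limit follows from the martingale central limit theorem. □
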